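# On the Existence and Form of the Limiting Spectral Distribution of a Multivariate F Matrix with I.I.D. Entries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the multivariate F matrix of two independent samples of sizes $m$ and $n$ on $p$ variables. All entries are independent copies of one fixed nondegenerate real random variable $\xi$, and no moments are assumed. Let $p\to\infty$ through the integers, with $p/m\to y\in(0,\infty)$ and $p/n\to z\in(0,1)$. For each such pair $(y,z)$, we prove that the empirical distribution function of the eigenvalues converges to a distribution function if and only if the truncated second moment of $\xi$ is regularly varying with index $2-\alpha$ for some $\alpha\in(0,2]$. The limit depends only on $(\alpha,y,z)$ and is determined explicitly. For $\alpha=2$ it is the classical limit. For $\alpha<2$ it has a positive analytic density on all of $(0,\infty)$ and a tail of order $x^{-\alpha/2}$.

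**Keywords and Phrases:** Domain of attraction, empirical distribution function, heavy tails, large dimensional random matrices, multivariate F matrix, regular variation.

## 1. INTRODUCTION

The usual tests for the equality of two covariance matrices depend on the data through the eigenvalues of an F matrix. When the number of variables is comparable with the sample sizes, the test statistics are centered by means of the limit of the empirical distribution function (e.d.f.) of these eigenvalues. It is therefore important to know for which populations this limit exists, and what it is.

Let $X=(x_{ij})$ be a $p\times N$ matrix, $N=m+n$, whose entries are independent copies of a fixed nondegenerate real random variable $\xi$. Denote its columns by $x_j$, and put
$$S_1=\sum_{j\le m}x_jx_j',\qquad S_2=\sum_{j>m}x_jx_j'.$$
Let $F_p$ be the e.d.f. of the eigenvalues of the F matrix $nS_1S_2^{-1}/m$. Throughout, $p$ runs through all large integers, $p/m\to y\in(0,\infty)$ and $p/n\to z\in(0,1)$.

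For normal entries, Wachter (1980), Silverstein (1985) and Bai, Yin and Krishnaiah (1984) found the limit of $F_p$. It has mass $(1-1/y)_+$ at zero and density
$$\frac{(1-z)\sqrt{(x-x_-)(x_+-x)}}{2\pi x(y+xz)},\quad x_-<x<x_+,\qquad x_\pm=\frac{(1\pm\sqrt{y+z-yz})^2}{(1-z)^2}.\tag{1.1}$$
The last of these papers obtains (1.1) from its moments and leaves nonnormal populations for later study.

The same limit holds for independent entries with finite variance; see Yin (1986), Silverstein (1995) and Bai and Silverstein (2010, Chapter 4). Bai, Hu, Pan and Zhou (2015) allowed singular $S_2$ under a fourth moment condition, and Kunisky (2023) obtained the corresponding law for products of projections. Zheng (2012) and Erdős and Farrell (2013) studied fluctuations and local behavior under stronger moment conditions.

For a single covariance matrix, Yaskov (2015) and Xie (2026) gave necessary and sufficient conditions for limits of Marčenko–Pastur type. Belinschi, Dembo and Guionnet (2009), following Ben Arous and Guionnet (2008), treated regularly varying entries with infinite variance. Their results describe the spectrum of each combination $tS_1+S_2$, but do not treat the ratio $S_1S_2^{-1}$. Li, Pan and Zhou (2026) proved that, for symmetric $\xi$, the F approximation to Hotelling's $T^2$ is valid exactly in the domain of attraction of the normal law. For $p=1$, the question of when a ratio of sums has a limit law goes back to Breiman (1965); see also Mason and Zinn (2005).

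In this paper we determine all $\xi$ for which $F_p$ has a limiting distribution function, and all the limits that occur. To our knowledge, neither the limits for $\alpha<2$ nor the necessity of condition (c) below was known. For $0<\alpha\le2$, write $\beta=\alpha/2$ and
$$\Psi(v)=1-\int_0^\infty \exp(-u-vu^\beta)\,du .$$
This is an increasing bijection of $[0,\infty)$ onto $[0,1)$. The function $1-\Psi$ is the $h_\alpha$ of Belinschi, Dembo and Guionnet (2009).

**Theorem 1.1.** *Fix $y\in(0,\infty)$ and $z\in(0,1)$. The following are equivalent.*

*(a) $EF_p$ converges weakly to a distribution function.*

*(b) With probability one, $F_p$ converges weakly to a nonrandom distribution function.*

*(c) For some $\alpha\in(0,2]$, the function $V(x)=E[\xi^2I(|\xi|\le x)]$ is regularly varying at infinity with index $2-\alpha$.*

*The limit $F^{\alpha}_{y,z}$ is characterized as follows. For each $t>0$, the number $w=\int tx(1+tx)^{-1}dF^\alpha_{y,z}(x)$ is the unique root in $(0,\min(1,1/y))$ of*
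$$\Psi^{-1}(yw)=(ty/z)^\beta\,\Psi^{-1}(z(1-w)).\tag{1.2}$$

For $\alpha=2$, condition (c) says that $\xi$ is in the domain of attraction of the normal law. For $\alpha<2$, it says that $P(|\xi|>x)$ is regularly varying with index $-\alpha$. No balance between the two tails is needed.

**Theorem 1.2.** *The distribution $F^\alpha_{y,z}$ has mass $(1-1/y)_+$ at zero and a density on $(0,\infty)$. For $\alpha=2$ the density is (1.1).*

*For $\alpha<2$, let $W>0$ satisfy $Ee^{-u/W}=e^{-u^\beta}$. For each $x>0$ the equation*
$$\frac1z\,E\frac{\omega}{\omega-W}+\frac1y\,E\frac{\omega}{\omega+(zx/y)W}=1\tag{1.3}$$
*has exactly one root $\omega$ with $\operatorname{Im}\omega>0$, and the density at $x$ is*
$$\frac{\operatorname{Im}\omega}{\pi zx}\,E\frac{W}{|\omega-W|^2}.\tag{1.4}$$
*This density is positive and real analytic on $(0,\infty)$, and*
$$1-F^\alpha_{y,z}(x)\sim\frac{\Psi^{-1}(z)}{y\,\Gamma(1-\beta)}\Big(\frac{zx}{y}\Big)^{-\beta},\qquad x\to\infty.\tag{1.5}$$

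In particular, the classical limit (1.1) holds if and only if $\xi$ is in the domain of attraction of the normal law. If, for example, $P(|\xi|>x)=(2+\sin\log x)/(2x)$ for $x\ge1$, there is no limiting distribution function for any $(y,z)$. The theorems also apply to observations $Ax_j$ with $A$ nonsingular, since the eigenvalues are unchanged.

By (1.5), the limit has no mean when $\alpha<2$, so it cannot be found from its moments. We instead derive equations for all limit points of $F_p$ in Section 3, and solve them under (c) in Section 4. In Section 5 we prove necessity by a recurrence argument on the scaling limits of the law of $\xi$.

## 2. PRELIMINARIES

Let $H_p$ be the e.d.f. of $S_1S_2^{-1}$, so that $F_p(x)=H_p(mx/n)$ and $m/n\to z/y$. If $S_2$ is singular, take $H_p$ to be the unit mass at zero. For $t\ge0$ put
$$M_p(t)=E\int\frac{t\ell}{1+t\ell}\,dH_p(\ell).$$
For nonsingular $S_2$, the integral equals $p^{-1}\operatorname{tr}\,tS_1(tS_1+S_2)^{-1}$. By uniqueness of Stieltjes transforms, a probability measure on $[0,\infty]$ is determined by the integrals of $t\ell/(1+t\ell)$ for $0<t\le1$. Its mass at infinity is their limit as $t\downarrow0$.

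**Lemma 2.1.** *The probabilities that $S_2$ is singular are summable in $p$. For every $x\ge 0$, $H_p(x)-EH_p(x)\to0$ almost surely. Adding a constant to $\xi$ does not affect the existence or the value of the limit of $H_p$.*

**Proof.** Let $\rho=\sup_xP(\xi=x)<1$. On a subspace of $\mathbb R^n$ of dimension less than $p$, some $p-1$ coordinates determine the others. So $S_2$ is singular with probability at most $p\rho^{\,n-p+1}$.

When $S_2$ is nonsingular, $pH_p(x)$ is the number of nonpositive eigenvalues of $S_1-xS_2$. For any $X$, this number changes by at most 2 if one column is changed, and by at most 4 if a constant is added to all entries. McDiarmid's inequality and the Borel–Cantelli lemma finish the proof. ∎

Thus (a) and (b) are equivalent. We may also assume from now on that $E\xi=0$ whenever $E\xi^2<\infty$.

Put $L(u)=1-Ee^{-u\xi^2}$, a concave and strictly increasing function. By Karamata's theorems (Bingham, Goldie and Teugels (1987), Theorem 8.1.2 and Corollary 8.1.7), condition (c) is equivalent to regular variation of $L$ at zero with index $\beta\in(0,1]$. We shall first work under the weaker condition
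$$\limsup_{a\downarrow0}L(s_0a)/L(a)<1\quad\text{for some }s_0\in(0,1).\tag{2.1}$$

Define $a_p$ by $pL(a_p)=1$, and put $L_p(u)=pL(a_pu)$. For a function $\phi$, write
$$(\sigma_r\phi)(u)=\phi(ru)/\phi(r).$$
Let $\Omega$ be the set of limit points of $\sigma_aL$ as $a\downarrow0$, in the topology of uniform convergence on compact subsets of $[0,\infty)$.

**Lemma 2.2.** *Assume (2.1). Every sequence $\sigma_aL$ with $a\downarrow0$ has a convergent subsequence. The set $\Omega$ is compact and invariant under all $\sigma_r$. Each $\phi\in\Omega$ is concave and strictly increasing, has $\phi(1)=1$, and is the limit of a subsequence of $L_p$. There are $C,\delta>0$, depending only on $\xi$, such that*
$$s\phi(u)\le\phi(su)\le Cs^\delta\phi(u),\qquad u>0,\ 0<s\le1,\ \phi\in\Omega.\tag{2.2}$$

**Proof.** Concavity and iteration of (2.1) give (2.2) for $L$ when $u$ is small. Helly's theorem then gives convergent subsequences, and their limits are concave and satisfy (2.2). Compactness follows in the same way. Invariance follows from $\sigma_r\sigma_a=\sigma_{ra}$.

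By (2.2), each $\phi$ is unbounded. Being concave, it is strictly increasing. Since $L(a_{p+1})/L(a_p)\to1$, this forces $a_{p+1}/a_p\to1$. Hence $L_p=\sigma_{a_p}L$ has the same limit points as $\sigma_aL$. ∎

We shall often use the consequence $\phi(su)\le(1+s)\phi(u)$, valid for all $s\ge0$.

The next lemma extends the neglect of off-diagonal terms in Ben Arous and Guionnet (2008) to the present setting.

**Lemma 2.3.** *Assume (2.1), and let $L_p\to\phi$ along a subsequence. Let $x$ consist of $k\le N$ independent copies of $\sqrt{a_p}\,\xi$. Let $G$ be a nonnegative definite random matrix, independent of $x$, whose norm is bounded by a constant. Then, for each $u\ge0$, along the subsequence,*
$$E\exp(-u\,x'Gx)-E\exp\Big(-\frac1p\sum_i\phi(uG_{ii})\Big)\to0 .$$

**Proof.** Let $G^\circ$ be the off-diagonal part of $G$, so that $\|G^\circ\|\le\|G\|$. We first show that $x'G^\circ x\to0$ in probability.

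Fix $R>0$ and let $\hat x_i=x_iI(|x_i|\le R)$. Then
$$P(\hat x\ne x)\le2(k/p)L_p(R^{-2}),\qquad E\hat x_1^2\le2R^2L_p(R^{-2})/p.$$
The upper limit of the first bound tends to zero as $R\to\infty$. The second bound is $O(1/p)$ for fixed $R$.

Let $\mu=E\hat x_1$. We claim that $\mu^2=o(E\hat x_1^2)$. This is clear when $\xi$ is centered with finite variance. When $E\xi^2=\infty$, it follows from
$$E[|\xi|I(|\xi|\le u)]\le B+\{P(|\xi|>B)V(u)\}^{1/2}$$
on letting $u\to\infty$ and then $B\to\infty$. Hence $k\mu^2\to0$.

With $\tilde x=\hat x-E\hat x$, we have $E\|\tilde x\|^2=O(1)$ and
$$E(\tilde x'G^\circ\tilde x)^2\le2(E\hat x_1^2)^2\,k\,E\|G\|^2=O(1/p).$$
Also,
$$|\hat x'G^\circ\hat x-\tilde x'G^\circ\tilde x|\le\|G\|\big(2\sqrt k|\mu|\,\|\tilde x\|+k\mu^2\big).$$
Thus $x'G^\circ x\to0$ in probability.

Finally, given $G$, the Laplace transform of $\sum_iG_{ii}x_i^2$ is $\prod_i(1-L_p(uG_{ii})/p)$, and $L_p\to\phi$ uniformly on compact sets. ∎

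The last lemma uses a Laplace transform device in the spirit of Breiman (1965).

**Lemma 2.4.** *Let $\chi$ be an increasing homeomorphism of $(0,\infty)$ onto itself. Let $U_\lambda$, $\lambda>0$, be positive random variables with $Ee^{-uU_\lambda}=e^{-\lambda\chi(u)}$. Suppose that $f\ge0$ is continuous, that $K(s)=\lambda Ef(s/U_\lambda)$ does not depend on $\lambda$, and that $C_f=\int_0^\infty e^{-s}K(s)\,ds/s$ is finite. Then*
$$f(u)\,du/u=C_f\,d\chi(u).$$

**Proof.** The substitution $s=uU_\lambda$ gives, for every $\lambda>0$,
$$\int_0^\infty e^{-\lambda\chi(u)}f(u)\frac{du}u=\frac{C_f}\lambda=C_f\int_0^\infty e^{-\lambda\chi(u)}d\chi(u).$$
Now apply uniqueness of Laplace transforms in the variable $\chi(u)$. ∎

## 3. EQUATIONS FOR THE LIMIT POINTS OF THE SPECTRAL DISTRIBUTION

Resolvent equations involving a general Laplace exponent appear, for Wigner matrices, in Benaych-Georges, Guionnet and Male (2014). Here we need such equations at the spectral parameter zero, with bounds that are uniform over $\Omega$. Write
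$$\tilde\phi(s)=\int_0^\infty e^{-u}\phi(us)\,du.$$

**Proposition 3.1.** *Assume (2.1), and let $L_p\to\phi$ along a subsequence. Along a further subsequence, $M_p(t)$ has a limit $M(t)$ for every $t\in[0,1]$. For each such $t$ there are random variables $T_t>0$ and $q_t\ge0$ such that, for all $u\ge0$,*
$$-\log Ee^{-uq_t}=E\phi(u/T_t),\tag{3.1}$$
$$-\log Ee^{-uT_t}=\frac1yE\phi\Big(\frac{ut}{1+tq_t}\Big)+\frac1zE\phi\Big(\frac u{1+q_t}\Big),\tag{3.2}$$
$$yM(t)=E\frac{tq_t}{1+tq_t},\qquad z(1-M(t))=E\frac{q_t}{1+q_t}.\tag{3.3}$$
*Uniformly in $\phi\in\Omega$ and $t\in[0,1]$, the laws of $T_t$ are tight in $(0,\infty)$, the moments $ET_t^{-2}$ are bounded, and*
$$yM(t)=E\tilde\phi(t/T_t)+O(\phi(t)^2).\tag{3.4}$$
*Moreover, $T_t\to T_0$ in distribution as $t\downarrow0$.*

**Proof.** Multiply $X$ by $\sqrt{a_p}$, which does not change $H_p$. Let $D$ be diagonal, with $d_j=t$ for $j\le m$ and $d_j=1$ for $j>m$. Put $Z=XD^{1/2}$. For $\varepsilon\in\{1,1/2,1/3,\dots\}$, define
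$$G=(tS_1+S_2+\varepsilon I)^{-1},\qquad Q=\varepsilon(Z'Z+\varepsilon I)^{-1}=I-Z'GZ.$$
The moments of $G_{11}$, and $M_p(t)$, are bounded monotone functions of $t$. By Helly's theorem and a diagonal argument, we may assume that $M_p(t)$ converges, and that $G_{11}$ converges in distribution to some $\gamma$, for all $t\in[0,1]$ and all our $\varepsilon$.

*Step 1: fixed $\varepsilon$.* Let $G^{(j)}$ be $G$ computed without column $j$. Let $Q^{(1)}$ be $Q$ computed without the first row $r'$ of $X$. The Sherman–Morrison and Schur formulas give
$$Q_{jj}=\frac1{1+d_jx_j'G^{(j)}x_j},\qquad\frac1{G_{11}}=\varepsilon+r'D^{1/2}Q^{(1)}D^{1/2}r.\tag{3.5}$$

Deleting a column changes $G$ by a rank one matrix of norm at most $1/\varepsilon$. Deleting a row changes $Q$ by a rank one matrix of norm at most 1. So, for Lipschitz $f$, these deletions change
$$p^{-1}\sum_if(G_{ii})\quad\text{and}\quad p^{-1}\sum_jf(d_jQ_{jj}),$$
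respectively, by $O(1/p)$. By the Efron–Stein inequality, both averages differ from their means by $o(1)$ in probability. Uniform approximation extends this to continuous $f$, and the deletions remain negligible.

Apply Lemma 2.3 to $x_j'G^{(j)}x_j$. This form converges in distribution to a variable $q$ with Laplace exponent $E\phi(u\gamma)$, and $q$ is finite because $\phi(0+)=0$. Hence $Q_{jj}\to(1+d_jq)^{-1}$ in distribution.

Apply Lemma 2.3 next to the second form in (3.5). It shows that $\gamma$ has the law of $(\varepsilon+T)^{-1}$, where $T=T_t^\varepsilon$ and $q$ satisfy (3.2). Finally, the identity $\sum_j(1-Q_{jj})=p-\varepsilon\operatorname{tr}G$ gives
$$\frac1yE\frac{tq}{1+tq}+\frac1zE\frac q{1+q}=1-E\frac\varepsilon{\varepsilon+T}.\tag{3.6}$$

*Step 2: uniform bounds.* By (3.6), $E(1+q)^{-1}\ge1-z$. So (3.2) and (2.2) yield
$$(1/z-1)\phi(u)\le-\log Ee^{-uT}\le(1/y+1/z)\phi(u).\tag{3.7}$$
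By (2.2), $\phi(u)\le Cu^\delta$ for $u\le1$, and $\phi(u)\ge u^\delta/C$ for $u\ge1$. Therefore the laws of $T$ are tight in $(0,\infty)$, and
$$ET^{-2}=\int_0^\infty uEe^{-uT}du$$
is bounded. Both statements are uniform in $\phi$, $t$ and $\varepsilon$.

*Step 3: removal of $\varepsilon$.* For nonsingular $S_2$,
$$0\le\operatorname{tr}\,tS_1\{(tS_1+S_2)^{-1}-G\}\le\varepsilon\operatorname{tr}G.$$
Also $\operatorname{tr}\,tS_1G=\sum_{j\le m}(1-Q_{jj})$. Hence $M(t)$ differs from the first term of (3.6) by at most $\varepsilon ET^{-1}=O(\varepsilon)$.

As $\varepsilon$ decreases, $G_{11}$ increases. So the laws of $\varepsilon+T_t^\varepsilon$ decrease stochastically, and by Step 2 they converge to the law of some $T_t>0$. Since $\phi(s)\le1+s$ and $ET^{-2}$ is bounded, the Laplace exponent of $q$ converges to (3.1). Equations (3.2) and (3.3) follow by bounded convergence, and the bounds of Step 2 persist.

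*Step 4: small $t$.* By (3.1) and (3.3),
$$yM(t)=\int_0^\infty e^{-u}\big\{1-\exp(-E\phi(ut/T_t))\big\}\,du.$$
Since $E\phi(ut/T_t)\le\phi(t)(1+uET_t^{-1})$, we obtain (3.4). In particular $M(0+)=0$.

Write $G_t$ for $G$, and put $A=tG_0^{1/2}S_1G_0^{1/2}$. Then
$$\operatorname{tr}(G_0-G_t)=\operatorname{tr}\,G_0A(I+A)^{-1}\le\varepsilon^{-1}\operatorname{tr}\,tS_1G_t .$$
Thus $e(t,\varepsilon)=E(\varepsilon+T_t^\varepsilon)^{-1}$ satisfies $0\le e(0,\varepsilon)-e(t,\varepsilon)\le M(t)/\varepsilon$. The function $e$ is nonincreasing in both arguments, so
$$\lim_{t\downarrow0}ET_t^{-1}=\sup_{t>0}\sup_\varepsilon e(t,\varepsilon)=\sup_\varepsilon e(0,\varepsilon)=ET_0^{-1}.$$
As $t\downarrow0$, the laws of $T_t^{-1}$ increase stochastically and are dominated by the law of $T_0^{-1}$. Convergence of the means therefore implies convergence in distribution. ∎

## 4. DERIVATION OF THE LIMITING SPECTRAL DISTRIBUTION AND ITS MOMENTS

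### The equations for a power function

Suppose that $\phi(u)=u^\beta$. By (3.1), $Ee^{-uq_t}=\exp(-vu^\beta)$ with $v=ET_t^{-\beta}$. So (3.3) becomes
$$yM(t)=\Psi(t^\beta v),\qquad z(1-M(t))=\Psi(v).\tag{4.1}$$
For each $t\ge0$, the function $\Psi(t^\beta v)/y+\Psi(v)/z$ increases strictly in $v$, from 0 to a limit greater than 1. Hence (4.1) has a unique solution, which we denote by $v(t)$, $M_\beta(t)$. It is continuous for $t\ge0$ and analytic for $t>0$.

Since $v(0)=\Psi^{-1}(z)$ and $\Psi'(0)=\Gamma(1+\beta)$,
$$M_\beta(t)\sim y^{-1}\Gamma(1+\beta)\Psi^{-1}(z)\,t^\beta,\qquad t\downarrow0.\tag{4.2}$$
At $t=0$, equations (3.1)–(3.3) with $M(0)=0$ also determine the law of $T_0$:
$$Ee^{-uT_0}=\exp(-\kappa u^\beta),\qquad\kappa=z^{-1}E(1+q_0)^{-\beta}.\tag{4.3}$$

### Proof that (c) implies (a) and (1.2)

Under (c), condition (2.1) holds and $L_p(u)\to u^\beta$. By Proposition 3.1, $M_p(t)\to M_\beta(t)$ for $0<t\le1$. Hence $EH_p$ converges to a distribution $H$ on $[0,\infty]$, which has no mass at infinity by (4.2). By analyticity,
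$$\int \frac{t\ell}{1+t\ell}\,dH(\ell)=M_\beta(t)\quad\text{for all }t>0.$$
Thus $F^\alpha_{y,z}(x)=H(zx/y)$, and eliminating $v$ from (4.1) gives (1.2). The root of (1.2) is unique because its two sides are monotone in $w$ in opposite directions. ∎

### Proof of Theorem 1.2

*The mass at zero.* By (4.1), $M_\beta(t)<\min(1,1/y)$. If $M_\beta(\infty)<1$, then $v(t)$ stays away from zero, and so $yM_\beta(t)\to1$ as $t\to\infty$. Hence the mass at zero is $1-M_\beta(\infty)=(1-1/y)_+$.

*The case $\alpha=2$.* Here $\Psi(v)=v/(1+v)$. With $t=-1/\zeta$, equation (1.2) reads
$$(y+\zeta z)w^2+\{\zeta(1-z)-1-y\}w+1=0.$$
Its discriminant is $(1-z)^2(\zeta-x_-)(\zeta-x_+)$. The Stieltjes transform of $F^2_{y,z}$ is $(w-1)/\zeta$, and the inversion formula gives (1.1).

*The case $\alpha<2$.* The variable $1/W$ is positive stable, so $W$ has a positive continuous density on $(0,\infty)$. Also $\Psi(s^\beta)=E[s/(s+W)]$ for $s>0$.

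Let $g(\zeta)=\int(\ell-\zeta)^{-1}dH(\ell)$. For $\zeta=-1/t<0$ and $\omega=-v(t)^{1/\beta}$, equations (4.1) become
$$\omega=R_\zeta(\omega),\qquad g(\zeta)=-\frac1{z\zeta}E\frac\omega{\omega-W},\tag{4.4}$$
where
$$\frac1{R_\zeta(\omega)}=\frac1zE\frac1{\omega-W}+\frac1yE\frac1{\omega+\zeta W}.$$

Now let $\zeta\in\mathbb C^+\cup(0,\infty)$, where $\mathbb C^+$ is the open upper half plane. Then $R=R_\zeta$ maps $\mathbb C^+$ analytically into itself. We find a fixed point by means of the Denjoy–Wolff theorem, as Belinschi and Bercovici (2007) did for free convolutions. That theorem (Shapiro (1993), Chapter 5) says that if $R$ has no fixed point in $\mathbb C^+$, then one of the following holds:

* $\lim_{\eta\to\infty}R(i\eta)/(i\eta)\ge1$;
* for some real $\omega_0$, the quotient $\{R(\omega_0+i\eta)-\omega_0\}/(i\eta)$ has a finite limit as $\eta\downarrow0$.

By dominated convergence, $i\eta/R(i\eta)$ tends to $1/y+1/z>1$ as $\eta\to\infty$, and to 0 as $\eta\downarrow0$. This excludes the first alternative, and the second with $\omega_0=0$.

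If the second alternative held with $\omega_0\ne0$, then $\operatorname{Im}\{1/R(\omega_0+i\eta)\}$ would tend to zero. But with $\omega=\omega_0+i\eta$,
$$-\operatorname{Im}\frac1{R(\omega)}=\frac1zE\frac\eta{|\omega-W|^2}+\frac1yE\frac{\eta+W\operatorname{Im}\zeta}{|\omega+\zeta W|^2}.$$
If $\operatorname{Im}\zeta>0$, the right side has a positive lower limit by Fatou's lemma. If $\zeta>0$, it is the Poisson integral of a density that is continuous and positive at $\omega_0$, so its limit is again positive.

Hence $R_\zeta$ has a fixed point $\omega(\zeta)\in\mathbb C^+$. Since $R_\zeta$ is not the identity, Schwarz's lemma shows that this point is unique and that $R_\zeta'(\omega(\zeta))\ne1$. By the implicit function theorem, $\omega(\zeta)$ is analytic on $\mathbb C^+$ and continues analytically across $(0,\infty)$.

It remains to connect this solution with the real solution in (4.4). For $\zeta<0$, the number $s=-\omega>0$ solves
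$$\frac1zE\frac s{s+W}+\frac1yE\frac s{s-\zeta W}=1.$$
The left side has positive derivatives in both $s$ and $\zeta$, so $d\omega/d\zeta>0$. The analytic continuation of the real solution therefore maps nearby points of $\mathbb C^+$ into $\mathbb C^+$. By uniqueness, it equals $\omega(\zeta)$ there.

Thus (4.4) holds throughout $\mathbb C^+$. Stieltjes inversion at $\zeta=zx/y$ gives (1.3) and (1.4), together with positivity and analyticity of the density.

Finally,
$$M_\beta(t)=t\int_0^\infty\frac{1-H(\ell)}{(1+t\ell)^2}\,d\ell .$$
Apply to (4.2) Karamata's Tauberian theorem for Stieltjes transforms and the monotone density theorem (Bingham, Goldie and Teugels (1987), Theorems 1.7.4 and 1.7.2). They give
$$1-H(\ell)\sim\frac{\Psi^{-1}(z)}{y\,\Gamma(1-\beta)}\,\ell^{-\beta},$$
which is (1.5). ∎

### Moments

Although $H$ has no mean for $\alpha<2$, the normalized traces of the powers of $S_1(S_1+S_2)^{-1}$ converge under (c) to
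$$E_k=\int\Big(\frac\ell{1+\ell}\Big)^kdH(\ell).$$
By (4.1), $E_1=M_\beta(1)=\theta$, where $\theta=z/(y+z)$. The inverse function of $M_\beta$ is
$$\tau(w)=\{\Psi^{-1}(yw)/\Psi^{-1}(z(1-w))\}^{1/\beta}.$$
Since $M_\beta(t)=\theta+\sum_{k\ge1}(E_{k+1}-E_k)(1-t)^k$ near $t=1$, Lagrange's inversion formula gives
$$E_{k+1}=E_k+\frac1{k!}\,\frac{d^{k-1}}{dw^{k-1}}\Big(\frac{w-\theta}{1-\tau(w)}\Big)^k\bigg|_{w=\theta}.$$
For example, $E_2=\theta-\beta v_1\Psi'(v_1)/(y+z)$, where $v_1=\Psi^{-1}(yz/(y+z))$.

## 5. NECESSITY OF REGULAR VARIATION

We now assume (a), for one pair $(y,z)$. Then $M_p(t)\to M(t)$ along the full sequence, and $M(0+)=0$. We shall show that $\Omega$ consists of a single power function. Viewing scaling limits as a dynamical system is a method from the theory of subharmonic functions; see Azarin (2009).

**Lemma 5.1.** *Condition (2.1) holds.*

**Proof.** Multiply $X$ by $\sqrt{a_p}$, and put $Y=a_p\xi^2$ and $B_i=\sum_{j\ge2}x_{ij}^2$. Since
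$$Ee^{-B_i}=(1-1/p)^{N-1}\to e^{-1/y-1/z},$$
there are constants $B,\eta>0$ with $P(B_i\le B)\ge\eta$ for large $p$.

For $0<t\le1$ and nonsingular $S_2$, the Cauchy–Schwarz inequality gives, for each $i$,
$$t\,x_1'(tS_1+S_2)^{-1}x_1\ge\frac{tx_{i1}^2}{(tS_1+S_2)_{ii}}\ge\frac{tx_{i1}^2}{tx_{i1}^2+B_i}.$$
The right side is at least $1/2$ on the event $\{B_i\le B\le tx_{i1}^2\}$, and these events are independent for different $i$. The first $m$ columns are exchangeable, so
$$M_p(t)\ge\frac m{2p}\big\{1-\exp(-\eta\,pP(Y\ge B/t))\big\}-o(1).$$
Since $M(0+)=0$, it follows that $\limsup_ppP(Y\ge A)\to0$ as $A\to\infty$.

For $A\ge1$,
$$1-e^{-sY}\le I(Y\ge A)+2sA(1-e^{-Y}),$$
and hence $L_p(s)\le pP(Y\ge A)+2sA$. Choosing $A$ large and then $s_0$ small, we get $\limsup_pL_p(s_0)\le1/2$. For $a_{p+1}<a\le a_p$ we have $L(s_0a)/L(a)\le(1+1/p)L_p(s_0)$. This proves (2.1). ∎

By Lemma 2.2, Proposition 3.1 now applies to every $\phi\in\Omega$, **with the same function $M$**. For each $\phi$, fix variables $T_t(\phi)$ and $q_t(\phi)$ as in that proposition.

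**Lemma 5.2.** *Let $\phi_k\in\Omega$, $t_k\downarrow0$ and $s>0$. If $\sigma_{t_k}\phi_k\to\psi$, and $T_{st_k}(\phi_k)\to T$ in distribution, then*
$$yM(st_k)/\phi_k(t_k)\to E\tilde\psi(s/T).$$

**Proof.** Divide (3.4), taken at $t=st_k$, by $\phi_k(t_k)$. The error term tends to zero by (2.2). The main term is $E\tilde\psi_k(s/T_{st_k}(\phi_k))$, where $\psi_k=\sigma_{t_k}\phi_k$. We have $\tilde\psi_k\to\tilde\psi$ uniformly on compact sets, and $\tilde\psi_k(u)\le1+u$. The bound on the second negative moments supplies uniform integrability. ∎

Call $\phi\in\Omega$ *recurrent* if $\sigma_{t_k}\phi\to\phi$ for some sequence $t_k\downarrow0$.

**Lemma 5.3.** *If $\phi\in\Omega$ is recurrent, then $\phi(u)=u^\beta$ for some $\beta\in(0,1]$.*

**Proof.** For $\lambda>0$, define $r$ by $\lambda\phi(r)=1$, so that $(\sigma_r\phi)(u)=\lambda\phi(ru)$. Put
$$U_\lambda=T_0(\sigma_r\phi)/r,\qquad q^\lambda=q_0(\sigma_r\phi).$$
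Equations (3.1) and (3.2) at $t=0$ read
$$-\log Ee^{-uq^\lambda}=\lambda E\phi(u/U_\lambda),\qquad-\log Ee^{-uU_\lambda}=\frac\lambda zE\phi\Big(\frac u{1+q^\lambda}\Big).\tag{5.1}$$

Apply Lemma 5.2 to the constant sequence $\sigma_r\phi$, with $t_k/r$ in place of $t_k$ and $sr$ in place of $s$. Its hypotheses hold by recurrence and by the last assertion of Proposition 3.1. We obtain
$$\lambda E\tilde\phi(s/U_\lambda)=\lim_k\,yM(st_k)/\phi(t_k),\qquad s>0.$$
The right side does not involve $\lambda$. By uniqueness of Laplace transforms, $K(s)=\lambda E\phi(s/U_\lambda)$ does not depend on $\lambda$ either.

By the first equation in (5.1), all the $q^\lambda$ therefore have the law of one variable $q$. By the second,
$$Ee^{-uU_\lambda}=e^{-\lambda\chi(u)},\qquad\chi(u)=z^{-1}E\phi(u/(1+q)).$$
The function $\chi$ is an increasing homeomorphism of $(0,\infty)$. Furthermore,
$$\lambda E\chi(s/U_\lambda)=z^{-1}EK(s/(1+q))$$
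does not depend on $\lambda$.

Thus Lemma 2.4 applies both to $f=\chi$ and to $f=\phi$. The constants $C_f$ are positive, and they are finite by (2.2) and the bound $K(s)\le\phi(s)(1+EU_1^{-1})$. The choice $f=\chi$ shows that $\chi$ is a multiple of $u^\beta$, with $\beta=1/C_\chi$. The choice $f=\phi$ then shows the same for $\phi$. Finally, $\phi(1)=1$, and concavity gives $\beta\le1$. ∎

### Proof that (a) implies (c)

We use Birkhoff's argument to produce recurrent points. By Zorn's lemma, every nonempty compact invariant subset of $\Omega$ contains a minimal such subset. If $\psi$ lies in a minimal set, the limit points of $\sigma_t\psi$ as $t\downarrow0$ form a nonempty compact invariant subset of it. They therefore fill the minimal set, and $\psi$ is recurrent.

By Lemma 5.3, every nonempty compact invariant subset of $\Omega$ thus contains a power function $u^\beta$. By (4.1), $M=M_\beta$ on $(0,1]$. By (4.2), the exponent $\beta$ is determined by $M$, so it is the same for all these subsets.

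Now take an arbitrary $\phi\in\Omega$. The limit points of $\sigma_r\phi$ as $r\to\infty$ form a nonempty compact invariant set. So there are $r_k\uparrow\infty$ such that $\phi_k=\sigma_{r_k}\phi$ converges to $u^\beta$. Put $t_k=1/r_k$. Then $\sigma_{t_k}\phi_k=\phi$ for every $k$.

Fix $s>0$. The laws of $T_{st_k}(\phi_k)$ are tight in $(0,\infty)$ and have bounded second negative moments. Along any subsequence on which they converge, we may therefore pass to the limit in (3.1)–(3.3). The limit solves these equations for the function $u^\beta$ at $t=0$. By (4.3), the whole sequence converges in distribution to a variable $T$ with $Ee^{-uT}=\exp(-\kappa u^\beta)$. This law does not depend on $s$.

Lemma 5.2 and (4.2) now give
$$\frac{E\tilde\phi(s/T)}{E\tilde\phi(1/T)}=\lim_k\frac{M(st_k)}{M(t_k)}=s^\beta .$$
By uniqueness of Laplace transforms, $E\phi(s/T)$ is a multiple of $s^\beta$.

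Apply Lemma 2.4 with $U_\lambda=\lambda^{1/\beta}T$, $\chi(u)=\kappa u^\beta$ and $f=\phi$. It shows that $\phi$ is a multiple of $u^\beta$, and so $\phi(u)=u^\beta$.

Hence $\Omega=\{u^\beta\}$. By Lemma 2.2, $L(au)/L(a)\to u^\beta$ as $a\downarrow0$. This is condition (c) with $\alpha=2\beta$, and the proof of Theorem 1.1 is complete. ∎
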